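\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\underline{Step #1.}\ }

\begin{document}

\title{Sharp Bounds for Nonseparable Models with a Binary Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives sharp bounds on the structural function of a nonseparable model with a continuous endogenous variable and a binary instrument, when the first-stage distribution functions do not cross.
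\citet{I21} bounds this function under monotonicity or concavity and leaves sharpness open.
We show that his interval under monotonicity can be arbitrarily wide when the function is in fact point identified.
Under exactly his assumptions for the monotone case, we obtain the sharp bounds, both at one point and jointly at any finite number of points.
Under a regularity condition on the observables, the identified set is found by solving one scalar equation.
Under concavity, we obtain the identified set when the observables are smooth and an associated boundary value problem has a unique solution.
Both explicit descriptions yield necessary and sufficient conditions for point identification.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper concerns the triangular system
\begin{equation}\label{model}
Y=g(X,\epsilon),\qquad X=h(Z,\eta),
\end{equation}
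in which the outcome $Y$ and the regressor $X$ are continuously distributed scalars, the instrument $Z$ takes the values $0$ and $1$, and the scalars $\epsilon$ and $\eta$ are unobserved.
The object of interest is $g(x,e)$, the $e$-quantile of the outcome when the regressor is set to $x$.
We write $F$ and $Q$ for distribution and quantile functions, $\X$ for the interior of the support of $X$, and $\X_z$ for that of $X$ given $Z=z$.

\citet{DF15} and \citet{T15} point identify $g$ when $F_{X|Z}(\cdot|0)$ and $F_{X|Z}(\cdot|1)$ meet.
These functions do not meet when the instrument shifts the regressor of every unit in the same direction, as a cash transfer shifts expenditure.
\citet{I21} takes up this case.
His Theorem 1 bounds $g(x,e)$ when $g$ is monotone in $x$, and a companion theorem treats concavity.
He also obtains point identification when $g$ is flat, or linear, on a sufficiently long interval.
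He notes that his bounds need not be sharp, and that the sharp ones are hard to compute because they solve an optimization problem over an infinite-dimensional class.

We solve that problem, with the following results.
\begin{enumerate}
\item Under the assumptions of Ishihara's Theorem 1 and no others, we give the sharp bounds on $g(x,e)$ (Theorem \ref{thm:sharp}).
We also determine exactly which finite systems of strict inequalities on values of $g$ are compatible with the data (Theorem \ref{thm:joint}).
This gives sharp bounds on quantile treatment effects.
\item Under a regularity condition, the identified set is a point or an open interval, and both endpoints come from the root of one increasing function (Theorem \ref{thm:explicit}).
\item Under concavity, the identified set is traced out by an explicit one-parameter family of structural functions (Theorem \ref{thm:concave}).
This result requires two conditions on the observables that Ishihara does not impose.
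\item In the last two settings, we characterize point identification (Theorem \ref{thm:point}).
\end{enumerate}

The gain comes from chaining comparisons.
Under monotonicity, a unit with a larger regressor and a smaller outcome than another unit has a lower rank $\epsilon$.
The instrument reveals that certain pairs of points have equal rank.
Ishihara's basic step uses monotonicity once in each comparison, but the two kinds of information can be alternated indefinitely.
Our main task is to show that these chains and their limits exhaust the information in the model.
To do so, we construct structural functions that satisfy every assumption and approach the resulting bounds.

Other work on continuous regressors uses different assumptions.
\citet{IN09} rely on a continuous instrument, \citet{G23} extends the crossing condition to vector regressors, and \citet{CFHW24} restrict the copula of the unobservables.
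\citet{M97} and \citet{DHS23} derive bounds from shape restrictions in other models, and \citet{CG26} approximate instrumental variable bounds numerically.
To our knowledge, the bounds of \citet{I21} are the best available for the present model.

Several of our tools are borrowed.
Chaining comparisons is standard in revealed preference analysis \citep{V82}.
The smallest closed transitive extension of a relation is used in relativity by \citet{SW96}, and \citet{Mi10} connects it with continuous monotone functions.
We use the extension theorem of \citet{N65} in the form given by \citet{Mi13}.
The inequalities in Theorem \ref{thm:joint} are of the type in \citet{A83} and are a continuous counterpart of the condition of \citet{DD85} for finite ordered sets.
We prove their sufficiency with the earliest-deadline rule of scheduling theory \citep{H74}.
The treatment of concavity draws on the generalized convexity of \citet{B37} and on classical shooting and maximum principle arguments.

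Section 2 states the assumptions.
Section 3 describes the identified set and shows that the existing bounds are not sharp.
Section 4 contains the main results, Section 5 evaluates them in examples, and Section 6 concludes.
Proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}

Assumptions 1--7 are those of \citet{I21}, with his numbering.
Both values of $Z$ have positive probability.

\begin{Assumption}
$Z$ and $(\epsilon,\eta)$ are independent.
\end{Assumption}

\begin{Assumption}
The functions $g$, $h(0,\cdot)$, and $h(1,\cdot)$ are continuous, and each is strictly increasing in its unobservable argument.
\end{Assumption}

\begin{Assumption}
Each $F_{X|Z}(\cdot|z)$ is continuous, and $F_{X|Z}(\cdot|0)<F_{X|Z}(\cdot|1)$ on $\X$.
Moreover, $\X_z=(\underline x_z,\overline x_z)$ with finite endpoints $\underline x_1<\underline x_0<\overline x_1<\overline x_0$.
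\end{Assumption}

\begin{Assumption}
For each $z$ and $x\in\X_z$, the interior of the support of $Y$ given $(X,Z)=(x,z)$ is the same, possibly unbounded, interval $\Y=(\underline y,\overline y)$.
The function $F_{Y|X,Z}(y|x,z)$ is continuous in $x$ and $y$.
\end{Assumption}

\begin{Assumption}
Both $\epsilon$ and $\eta$ are uniform on $(0,1)$.
For each $z$ and $x\in\X_z$, the support of $\epsilon$ given $(X,Z)=(x,z)$ is $[0,1]$.
\end{Assumption}

We maintain Assumptions 1--5 throughout and add one of two shape restrictions.

\begin{Assumption}[Monotonicity]\label{as:M}
Every $g(\cdot,e)$ is nondecreasing.
\end{Assumption}

\begin{Assumption}[Concavity]\label{as:C}
Every $g(\cdot,e)$ is concave.
\end{Assumption}

Put $W=(X,Y)$ and $\Omega=\X\times\Y$.
Assumptions 2, 4, and 5 make $g(x,\cdot)$ an increasing bijection from $(0,1)$ onto $\Y$.
We call its inverse $r(x,\cdot)$ the \emph{rank function}; it is continuous on $\Omega$.
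By Assumptions 3 and 4, $W$ falls in any nonempty open subset of $\Omega$ with positive probability, and on the graph of any Borel function of $x$ with probability zero.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Basic idea of sharp identification}

For $(x,y)\in\X_0\times\Y$, define the observable maps
\[
\pi(x)=Q_{X|Z}\big(F_{X|Z}(x|0)\,\big|\,1\big),\qquad
T(x,y)=Q_{Y|X,Z}\big(F_{Y|X,Z}(y|x,0)\,\big|\,\pi(x),1\big),
\]
and $\tau(x,y)=(\pi(x),T(x,y))$.
We start from Proposition 1 of \citet{I21}, which goes back to \citet{DF15} and \citet{T15}.

\begin{Proposition}\label{prop:known}
Under Assumptions 1--5, $g(\pi(x),e)=T(x,g(x,e))$ for all $x\in\X_0$ and $e\in(0,1)$.
\end{Proposition}

Hence $\tau$ is a homeomorphism from $\X_0\times\Y$ onto $\X_1\times\Y$, and $r\circ\tau=r$.
For $n\in\mathbb Z$, write $\tau^n(x,y)=(\pi^n(x),T_n(x,y))$ wherever the iterate is defined.
The domain of $\pi^n$ is an open interval, and $T_n(x,\cdot)$ is an increasing homeomorphism of $\Y$.
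Let $N(x)$ be the set of $n$ for which $\pi^n(x)$ is defined, and call $\{\pi^n(x):n\in N(x)\}$ the \emph{orbit} of $x$.

By Assumption 3, $x-\pi(x)$ extends to a positive continuous function on $[\underline x_0,\overline x_0]$.
So only finitely many iterates have a nonempty domain, and each orbit runs from $(\underline x_1,\underline x_0]$ to $[\overline x_1,\overline x_0)$.
For $c\in\X_1$, put $c^+=\pi^{-1}(c)$.
Since $\pi$ is increasing, each orbit meets $[c,c^+)$ exactly once.

A function $\phi$ on $\Omega$ is \emph{invariant} if $\phi\circ\tau=\phi$.
A curve $u:\X\to\Y$ is \emph{invariant} if $u(\pi(x))=T(x,u(x))$ on $\X_0$.
A function or curve given over $[c,c^+)$ has a unique invariant extension.
The extension is continuous if it is continuous over $[c,c^+]$.
The \emph{mass} of a curve is
\[
M(u)=P(Y\le u(X)).
\]
If $u\le\tilde u$, with strict inequality on some open interval, then $M(u)<M(\tilde u)$.

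Let $\G_I$ be the set of structural functions $\tilde g$ that generate the observed distribution in some model satisfying Assumptions 1--5.
Let $\G_I^M$ and $\G_I^C$ be the subsets satisfying Assumptions \ref{as:M} and \ref{as:C}, respectively.
We write $\tilde r$ for the rank function of $\tilde g$.
Part (i) of the next lemma is essentially in \citet{T15} and \citet{I21}.
Part (ii) is our device for constructing members of $\G_I$.

\begin{Lemma}\label{lem:id}
(i) A continuous $\tilde g:\X\times(0,1)\to\Y$ belongs to $\G_I$ if and only if each $\tilde g(x,\cdot)$ is an increasing bijection onto $\Y$ and each $\tilde g(\cdot,e)$ is invariant with mass $e$.

(ii) Let $\phi$ be continuous and invariant, and let each $\phi(x,\cdot)$ be an increasing bijection from $\Y$ onto an open interval that does not depend on $x$.
Then $F_{\phi(W)}\circ\phi$ is the rank function of a member of $\G_I$.
This member lies in $\G_I^M$ if $\phi$ is nonincreasing in $x$.
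\end{Lemma}

\subsection{Review of Ishihara (2021)}

For $w,w'\in\Omega$, write $w'\preceq_1w$ if some iterates $\tau^{n'}(w')=(s',y')$ and $\tau^n(w)=(s,y)$ satisfy $s'\ge s$ and $y'\le y$.
Under monotonicity this implies $r(w')\le r(w)$.
In this notation, Ishihara's functions are
\[
G_x^{MU}(y)=P\big(W\preceq_1(x,y)\big),\qquad G_x^{ML}(y)=1-P\big((x,y)\preceq_1W\big).
\]
His Theorem 1 places $g(x,e)$ between
\[
B^{ML}(x,e)=\sup_{s\le x}\,(G_s^{ML})^{-1}(e)\quad\text{and}\quad B^{MU}(x,e)=\inf_{s\ge x}\,(G_s^{MU})^{-1}(e).
\]

\subsection{Failure of sharpness}\label{sec:fail}

The relation $\preceq_1$ is generally not transitive, and the resulting loss can be large.
Let $\epsilon$, $\eta$, and $Z$ be independent, let $\Phi$ be the standard normal distribution function, and let
\begin{equation}\label{example}
Y=m(X)+\Phi^{-1}(\epsilon),\qquad X=2\eta+1-Z.
\end{equation}
Then $\X=(0,3)$, $\pi(x)=x-1$, and $\tau$ preserves $y-m(x)$.
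Take $m$ continuous, with slope zero on $(0,\frac13)$, $(\frac43,\frac53)$, and $(\frac83,3)$, and slope $K>0$ elsewhere.

Here monotonicity point identifies $g$.
For $\tilde g\in\G_I^M$, the function $x\mapsto\tilde r(x,g(x,e))$ is continuous, has period one, and is nonincreasing on the three flat intervals.
Modulo one, their closures cover $[0,1]$, so the function is constant.
Comparing masses shows that the constant is $e$.

Now let $V$ be the fractional part of $X-x$, which is uniform and independent of $\epsilon$.
Over an interval of length at least $v\in[0,1)$, the function $m$ rises by at least $K(v-\frac13)$.
Thus $W\preceq_1(x,y)$ implies $\Phi^{-1}(\epsilon)\le y-m(x)-K(V-\frac13)$, and
\[
G_x^{MU}\big(m(x)+K/6\big)\le P\big(\Phi^{-1}(\epsilon)\le K(\tfrac12-V)\big)=\tfrac12 .
\]
Symmetrically, $G_x^{ML}(m(x)-K/6)\ge\frac12$.
As $m$ is nondecreasing, it follows that
\[
B^{MU}(x,\tfrac12)-B^{ML}(x,\tfrac12)\ge K/3\qquad\text{for every }x,
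\]
although the identified set is a single point.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharp bounds under shape restrictions}

Sections 4.1 and 4.2 treat monotonicity, Section 4.3 treats concavity, and Section 4.4 characterizes point identification.

\subsection{Sharp bounds under monotonicity}

A \emph{closed preorder} on $\Omega$ is a reflexive and transitive relation whose graph is closed in $\Omega\times\Omega$.
Let $\preceq$ be the intersection of all closed preorders that contain $\preceq_1$.
It is a closed preorder, and it depends only on the observable map $\tau$.
Call $f$ \emph{isotone} if $w'\preceq w$ implies $f(w')\le f(w)$.

An isotone function is invariant, nonincreasing in $x$, and nondecreasing in $y$.
For continuous $f$ the converse holds, because $\{(w',w):f(w')\le f(w)\}$ is then a closed preorder containing $\preceq_1$.
In particular, the rank function of every member of $\G_I^M$ is isotone.
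Define
\begin{align*}
G_x^U(y)&=P\big(W\preceq(x,y)\big), & B^U(x,e)&=\sup\{y:G_x^U(y)<e\},\\
G_x^L(y)&=1-P\big((x,y)\preceq W\big), & B^L(x,e)&=\inf\{y:G_x^L(y)>e\}.
\end{align*}

\begin{Theorem}\label{thm:sharp}
Suppose that Assumptions 1--6 hold, and fix $x\in\X$.

(i) For every $e\in(0,1)$,
\[
\inf_{\tilde g\in\G_I^M}\tilde g(x,e)=B^L(x,e),\qquad\sup_{\tilde g\in\G_I^M}\tilde g(x,e)=B^U(x,e).
\]

(ii) Every number strictly between these bounds equals $\tilde g(x,e)$ for some $\tilde g\in\G_I^M$.

(iii) There is a sequence $g_k\in\G_I^M$ such that $g_k(x,e)\to B^U(x,e)$ for all $e$ simultaneously, and likewise for $B^L$.
\end{Theorem}

In particular, $B^{ML}\le B^L\le B^U\le B^{MU}$, and both outer inequalities are strict at the median in Section \ref{sec:fail}.
By part (iii), the bounds are also sharp for the whole distribution of $g(x,\epsilon)$.

Theorem \ref{thm:sharp} follows from a joint result.
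Let $I$ and $J$ be disjoint finite sets.
For $i\in I\cup J$, take $w_i=(x_i,y_i)\in\Omega$ and $e_i\in(0,1)$.
We ask whether the data allow
\begin{equation}\label{system}
\tilde g(x_i,e_i)>y_i\quad(i\in I),\qquad\tilde g(x_j,e_j)<y_j\quad(j\in J).
\end{equation}
These inequalities would confine the rank of a point $w$ between
\[
\underline e(w)=\max\{e_j:j\in J,\ w_j\preceq w\}\quad\text{and}\quad\overline e(w)=\min\{e_i:i\in I,\ w\preceq w_i\},
\]
where $\max\emptyset=0$ and $\min\emptyset=1$.

\begin{Theorem}\label{thm:joint}
Under Assumptions 1--6, some $\tilde g\in\G_I^M$ satisfies (\ref{system}) if and only if the following two conditions hold.

(a) If $i\in I$, $j\in J$, and $w_j\preceq w_i$, then $e_j<e_i$.

(b) For all $s\in\{0\}\cup\{e_j\}_{j\in J}$ and $t\in\{1\}\cup\{e_i\}_{i\in I}$ with $s<t$ and $(s,t)\ne(0,1)$,
\[
P\big(\underline e(W)\ge s,\ \overline e(W)\le t\big)<t-s .
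\]
\end{Theorem}

The proof of sufficiency has two steps.
The first assigns uniformly distributed ranks that respect $\preceq$ and lie between $\underline e$ and $\overline e$, without regard to continuity.
The second approximates this assignment by the rank functions of members of $\G_I^M$.

\begin{Remark}
Theorem \ref{thm:joint} decides which open boxes meet the joint identified set of any finite collection of values of $g$, so it determines the closure of that set.
For example, taking one inequality of each kind gives the sharp upper bound on a quantile treatment effect:
\begin{multline*}
\sup_{\tilde g\in\G_I^M}\{\tilde g(x',e)-\tilde g(x,e)\}\\
=\sup\big\{y'-y:\ G_{x'}^U(y')<e<G_x^L(y),\ (x,y)\not\preceq(x',y')\big\}.
\end{multline*}
Exchanging $x$ and $x'$ and changing the sign gives the sharp lower bound.
\end{Remark}

\subsection{An explicit form of the bounds}

For $s\le t$ in $\X$, define
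\[
H_{s,t}(y)=\max_{n\in N(s)\cap N(t)}T_n(t,\cdot)^{-1}\big(T_n(s,y)\big),\qquad
\Psi_{s,t}(y)=\sup H_{t_{k-1},t_k}\circ\cdots\circ H_{t_0,t_1}(y),
\]
where the supremum is over partitions $s=t_0\le\cdots\le t_k=t$.
A nondecreasing invariant curve through $(s,y)$ must reach at least $\Psi_{s,t}(y)$ at $t$.
Under Assumption \ref{as:M}, $\Psi_{s,t}$ maps $\Y$ into $\Y$ (Lemma \ref{lem:flow} in the Appendix).

\begin{Assumption}[Regularity]\label{as:R}
Each $\Psi_{s,t}$ is continuous and strictly increasing.
\end{Assumption}

This assumption, like Assumptions \ref{as:S} and \ref{as:U} below, concerns only the distribution of the observables.
It removes no candidate from the identified set.

For $c\in\X_1$ and $y\in\Y$, let $\gamma_{c,y}$ be the invariant curve that equals $\Psi_{c,t}(y)$ at $t\in[c,c^+)$.
Define the \emph{return map}
\[
R_c(y)=T\big(c^+,\Psi_{c,c^+}(y)\big).
\]
It follows the lowest admissible path from $c$ to $c^+$ and then uses the instrument to return to $c$.

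\begin{Theorem}\label{thm:explicit}
Suppose that Assumptions 1--6 and \ref{as:R} hold, and let $c\in\X_1$ and $e\in(0,1)$.
The equation $M(\gamma_{c,y})=e$ has a unique root $y^*$, and
\[
B^L(c,e)=R_c(y^*),\qquad B^U(c,e)=y^*.
\]
The identified set of $g(c,e)$ is $\{y^*\}$ if $R_c(y^*)=y^*$, and is the open interval $(R_c(y^*),y^*)$ otherwise.
For $x\notin\X_1$, the identified set is the image under $T_{-1}(c,\cdot)$ of the set at $c=\pi(x)$.
\end{Theorem}

Section 5 verifies Assumption \ref{as:R} for transformation models without any smoothness.
It also holds whenever $\tau$ is smooth, and then $\Psi$ solves a differential equation.

\begin{Assumption}[Smoothness]\label{as:S}
The map $\tau$ extends to a $C^3$ diffeomorphism from $[\underline x_0,\overline x_0]\times\Y$ onto $[\underline x_1,\overline x_1]\times\Y$.
\end{Assumption}

For a curve $v$, let $v_n$ be its image under $\tau^n$, so that $v_n(\pi^n(x))=T_n(x,v(x))$.
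With $a_n=-\partial_xT_n/\partial_yT_n$, the chain rule gives
\begin{equation}\label{chain1}
v_n'(\pi^n(x))=\frac{\partial_yT_n(x,v(x))}{(\pi^n)'(x)}\big\{v'(x)-a_n(x,v(x))\big\},
\end{equation}
and the fraction is positive.
Put $a(x,y)=\max_{n\in N(x)}a_n(x,y)$.
On compact sets, $a$ is bounded and Lipschitz in $y$ uniformly in $x$.
It may jump at finitely many values of $x$, so we read differential equations in integral form.

\begin{Proposition}\label{prop:ode}
Under Assumptions 1--6 and \ref{as:S}, $t\mapsto\Psi_{s,t}(y)$ is the unique solution of $v'=a(t,v)$ with $v(s)=y$.
Consequently, Assumption \ref{as:R} holds.
\end{Proposition}

\subsection{Sharp bounds under concavity}

Under Assumption \ref{as:S}, a second differentiation gives
\begin{equation}\label{chain2}
v_n''(\pi^n(x))=\frac{\partial_yT_n(x,v(x))}{\{(\pi^n)'(x)\}^2}\big\{v''(x)-b_n(x,v(x),v'(x))\big\},
\end{equation}
where
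\[
b_n(x,y,p)=\frac1{\partial_yT_n}\Big\{\frac{(\pi^n)''}{(\pi^n)'}(\partial_xT_n+p\,\partial_yT_n)-\partial_x^2T_n-2p\,\partial_x\partial_yT_n-p^2\partial_y^2T_n\Big\}.
\]
Put $b(x,y,p)=\min_{n\in N(x)}b_n(x,y,p)$ and consider
\begin{equation}\label{ode2}
v''=b(x,v,v').
\end{equation}
On compact sets, $b$ is bounded and Lipschitz in $(y,p)$ uniformly in $x$.
Initial value problems therefore have unique local solutions, which depend continuously on the initial values.
By (\ref{chain2}), equation (\ref{ode2}) says that $\max_{n\in N(x)}v_n''(\pi^n(x))=0$ almost everywhere.
Hence solutions are concave, and images of solutions are solutions.

A \emph{loop at} $c\in\X_1$ is a continuous invariant curve that solves (\ref{ode2}) on $[c,c^+]$.
Finding a loop with value $y$ at $c$ amounts to solving (\ref{ode2}) with $v(c)=y$ and $v(c^+)=T_{-1}(c,y)$.
A loop can have kinks only on the orbit of $c$, and the notion depends only on that orbit.
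We therefore use it for all $c\in\X$.
We prove that loops exist, but we assume that they are unique.

\begin{Assumption}[Uniqueness]\label{as:U}
For each $(c,y)\in\Omega$, at most one loop at $c$ takes the value $y$ at $c$.
\end{Assumption}

\begin{Theorem}\label{thm:concave}
Suppose that Assumptions 1--5, \ref{as:C}, \ref{as:S}, and \ref{as:U} hold.
For each $c\in\X$ and $e\in(0,1)$, there is a unique loop $g_c(\cdot,e)$ at $c$ with mass $e$.
Each $g_c$ belongs to $\G_I^C$, and for all $(x,e)$,
\[
\{\tilde g(x,e):\tilde g\in\G_I^C\}=\{g_c(x,e):c\in\X\}=\Big[\min_{c\in\X}g_c(x,e),\ g_x(x,e)\Big].
\]
\end{Theorem}

Given an admissible curve, we show that a loop at $x$ touches it from below at $x$.
We then move the kink along one period until a loop touches it from above at $x$.
Comparing masses gives the two bounds.

\begin{Remark}\label{rem:U}
Given Assumptions \ref{as:C} and \ref{as:S}, Assumption \ref{as:U} holds in two standard models, for any first stage and any dependence between $\epsilon$ and $\eta$.
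The researcher need not know that the data come from either model.

Suppose first that $g(x,e)=m(x)+\sigma(x)q(e)$, with $\sigma>0$ and $q$ onto $\R$.
Concavity for every $e$ forces $\sigma$ to be affine.
The image of $v+\alpha\sigma$ is $v_n+\alpha\sigma$, so adding $\alpha\sigma$ preserves solutions of (\ref{ode2}).
If solutions $v$ and $\tilde v$ agree at $c$ and $c^+$, then $(v-\tilde v)/\sigma$ has a critical point.
At that point $v$ and some $\tilde v+\alpha\sigma$ share their value and slope, so they coincide.
The boundary values give $\alpha=0$.

If instead $g(x,e)=m(x)q(e)$ with $m>0$ and $q$ onto $(0,\infty)$, the same argument applies to $v/\tilde v$ and $\alpha\tilde v$.
This case includes the concave simulation design of \citet{I21}.
\end{Remark}

\subsection{Point identification}

\begin{Theorem}\label{thm:point}
Fix $e\in(0,1)$ and put $u=g(\cdot,e)$.
Under the assumptions of either Theorem \ref{thm:explicit} or Theorem \ref{thm:concave}, $g(x,e)$ is point identified at every $x$ or at none.

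(i) In the monotone case, fix any $c\in\X_1$.
Point identification holds if and only if $u(t)=\Psi_{c,t}(u(c))$ for all $t\in[c,c^+]$.
Under Assumption \ref{as:S}, this holds if and only if $u$ is locally absolutely continuous and
\[
\min_{n\in N(x)}u'(\pi^n(x))=0\quad\text{for almost every }x.
\]

(ii) In the concave case, point identification holds if and only if $u$ has a locally absolutely continuous derivative and
\[
\max_{n\in N(x)}u''(\pi^n(x))=0\quad\text{for almost every }x.
\]
\end{Theorem}

Ishihara's sufficient conditions require every quantile curve to be flat, or linear, on a common interval $[\pi(c),c^+]$.
In the smooth case, Theorem \ref{thm:point} shows that only the quantile of interest matters, and that the zeros of the relevant derivative need only meet almost every orbit.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Calculating the bounds in examples}

\begin{Example}[Transformation models]
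Let $g(x,e)=\Lambda(m(x)+q(e))$, where $\Lambda:\R\to\Y$ and $q:(0,1)\to\R$ are increasing homeomorphisms and $m$ is continuous and nondecreasing.
On the scale $\Lambda^{-1}(y)$, the map $T_n(x,\cdot)$ adds $m(\pi^n(x))-m(x)$.
Hence $\Psi_{s,t}$ adds $m(t)-m(s)-\kappa(s,t)$, where
\[
\kappa(s,t)=\inf\sum_{j=1}^k\ \min_{n\in N(t_{j-1})\cap N(t_j)}\big\{m(\pi^n(t_j))-m(\pi^n(t_{j-1}))\big\}
\]
and the infimum is over partitions of $[s,t]$.
Assumption \ref{as:R} therefore holds, and $R_c$ subtracts $\kappa(c,c^+)$.
By Theorem \ref{thm:explicit},
\begin{equation}\label{width}
\Lambda^{-1}(B^U(c,e))-\Lambda^{-1}(B^L(c,e))=\kappa(c,c^+).
\end{equation}
This width depends neither on $e$ nor on the dependence between $\epsilon$ and $\eta$.
If the functions $m\circ\pi^n$ are Lipschitz, then
\begin{equation}\label{kappa}
\kappa(c,c^+)=\int_c^{c^+}\min_{n\in N(x)}(m\circ\pi^n)'(x)\,dx .
\end{equation}
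Indeed, every sum is at least the integral, and the sums over dyadic partitions tend to it by dominated convergence.

Even a strictly increasing function can be point identified.
In model (\ref{example}), choose a Borel set $A\subset(0,1)$ such that $A$ and its complement both have positive measure in every subinterval of $(0,1)$.
Let $m'=1_A$ on $(0,1)$ and $m'(x+1)=1-m'(x)$.
Then $m$ is strictly increasing and (\ref{kappa}) vanishes.
\end{Example}

\begin{Example}[Ishihara's first simulation design]
Let $Y=X\exp\{\frac12+\frac12\Phi^{-1}(\epsilon)\}$, $h(1,\eta)=0.2+\eta$, and $h(0,\eta)=2.2-(2-\rho)(1-\eta)$, with $0<\rho<1$.
Here $\Lambda=\exp$, $m=\log$, and $(\log\pi)'(x)=1/(x+0.2-1.2\rho)$.
The minimum in (\ref{kappa}) is thus attained at the lowest point of each orbit if $\rho\le1/6$, and at the highest point otherwise.
The integral equals $\log\{(0.2+\rho)/0.2\}$ in the first case and $\log(2.2/1.2)$ in the second.
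For all $x$ and $e$,
\[
B^U(x,e)/B^L(x,e)=\min\{1+5\rho,\ 11/6\}.
\]
\end{Example}

\begin{Example}[A concave model]
Take $m(x)=-Kx^2/2$ with $K>0$ in (\ref{example}).
Then $b=0$, and the loops at $c$ are the piecewise linear curves $m(x)+k+\frac K2(\langle x-c\rangle-\frac12)^2$, where $k\in\R$ and $\langle\cdot\rangle$ is the fractional part.
By Theorem \ref{thm:concave}, the identified set of $g(x,e)$ is
\[
\big[m(x)+k_e,\ m(x)+k_e+K/8\big],\qquad E\,\Phi\big(k_e+\tfrac K2(V-\tfrac12)^2\big)=e,
\]
with $V$ uniform on $(0,1)$.

Ishihara's lower bound under concavity uses chords between consecutive points of the orbit of $x'$.
With $v=\langle x'-x\rangle$, these give $\tilde g(x',e)-m(x')\le\tilde g(x,e)-m(x)+\frac K2v(1-v)$.
The resulting bound is $m(x)+k_e'$, where $E\,\Phi(k_e'+\frac K2V(1-V))=e$.
It is already concave, so his final envelope step leaves it unchanged.
Since $(V-\frac12)^2$ is distributed as $\min(V,1-V)^2$, which is less than $V(1-V)$ almost surely, we have $k_e'<k_e$.
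Thus the existing bounds under concavity are not sharp either.
\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Under the assumptions of Theorem 1 of \citet{I21}, we have replaced his bounds with sharp ones, pointwise and jointly.
In regular cases the identified set is given by a return map, and point identification has an exact criterion.
Our results under concavity require smoothness and uniqueness of loops.
Sharp bounds under concavity without these conditions, or under both shape restrictions together, remain open.
We have not addressed estimation.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix: Proofs}

Let $\mu$ be the law of $W$, and let $|A|$ be the Lebesgue measure of a set $A$.

\begin{proof}[Proof of Lemma \ref{lem:id}]
(i) Necessity follows from Proposition \ref{prop:known} and Assumptions 2, 4, and 5.
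For sufficiency, keep $h$ and $\eta$, and put $\tilde\epsilon=\tilde r(W)$.
Then $Y=\tilde g(X,\tilde\epsilon)$, and $\tilde\epsilon$ is uniform with full conditional support.
Since $h(z,\cdot)=Q_{X|Z}(\cdot|z)$, we have $h(1,\eta)=\pi(h(0,\eta))$.
By invariance, $\tilde\epsilon=\tilde r(h(0,\eta),g(h(0,\eta),\epsilon))$ for both values of $Z$.
So $(\tilde\epsilon,\eta)$ is a function of $(\epsilon,\eta)$ and is independent of $Z$.

(ii) The level sets of $\phi$ are graphs, so $F_{\phi(W)}$ is continuous.
It is strictly increasing on the range of $\phi$ because $\mu$ charges every nonempty open set.
Hence $\tilde r=F_{\phi(W)}\circ\phi$ is continuous and invariant, $\tilde r(W)$ is uniform, and each $\tilde r(x,\cdot)$ is an increasing bijection onto $(0,1)$.
Its inverse in $y$ is jointly continuous and satisfies (i).
The inverse is nondecreasing in $x$ when $\tilde r$ is nonincreasing in $x$.
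\end{proof}

We prove Theorem \ref{thm:joint} from the next two lemmas and then deduce Theorem \ref{thm:sharp}.
Both lemmas use Assumptions 1--6.

\begin{Lemma}\label{lem:schedule}
Let $\alpha\le\beta$ be Borel isotone functions from $\Omega$ to $[0,1]$ with finitely many values.
Suppose that $\mu(\alpha\ge s,\ \beta\le t)\le t-s$ whenever $s$ is a value of $\alpha$, $t$ is a value of $\beta$, and $s\le t$.
Then there is a Borel isotone $\xi$ such that $\alpha\le\xi\le\beta$ everywhere and $\xi(W)$ is uniform on $[0,1]$.
\end{Lemma}

\begin{proof}
\step1 We construct $\xi$.
List the nonempty cells $C_k=\{\alpha=s_k,\ \beta=t_k\}$, $k=1,\dots,\bar k$, in increasing lexicographic order of $(t_k,s_k)$.
Put $A_0=\emptyset$ and define recursively, for $p\ge0$,
\begin{gather*}
\theta_k(p)=\max\{\theta\ge s_k:|[s_k,\theta]\setminus A_{k-1}|\le p\},\\
E_k=[s_k,\theta_k(\mu(C_k))],\qquad A_k=A_{k-1}\cup E_k.
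\end{gather*}
Then $|E_k\setminus A_{k-1}|=\mu(C_k)$.
For $w\in C_k$, put
\[
\xi(w)=\theta_k\big(\mu(C_k\cap\{r\le r(w)\})\big).
\]
Since $r(W)$ has no atoms, the argument of $\theta_k$ carries the restriction of $\mu$ to $C_k$ into Lebesgue measure on $[0,\mu(C_k)]$.
The map $\theta_k$ carries this into Lebesgue measure on $E_k\setminus A_{k-1}$.
So the law of $\xi(W)$ is Lebesgue measure on $A_{\bar k}$.

\step2 We check the bounds.
Clearly $\xi\ge\alpha$.
Let $[s,s']$ be the component of $A_k$ that contains $E_k$.
It is the union of those $E_j$, $j\le k$, that it meets.
Thus $s$ is a value of $\alpha$, and $s\le s_k\le t_k$.
Each of these $j$ has $s_j\ge s$ and $t_j\le t_k$.
Summing over them,
\[
s'-s=\sum_j\mu(C_j)\le\mu(\alpha\ge s,\ \beta\le t_k)\le t_k-s.
\]
Hence $E_k\subset[s_k,t_k]$ and $\xi\le\beta$.
Also, $A_{\bar k}\subset[0,1]$ has measure one, so $\xi(W)$ is uniform.

\step3 We check isotonicity.
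Let $w\preceq w'$ with $w\in C_j$ and $w'\in C_k$.
Then $s_j\le s_k$ and $t_j\le t_k$, so $j\le k$.
If $j=k$, then $\xi(w)\le\xi(w')$ because $r$ is isotone.
If $j<k$, then $[s_j,\xi(w)]\subset A_{k-1}$.
So either $\xi(w)<s_k$ or $[s_k,\xi(w)]\subset A_{k-1}$.
In both cases $\xi(w)\le\theta_k(0)\le\xi(w')$.
\end{proof}

\begin{Lemma}\label{lem:approx}
Let $\xi:\Omega\to[0,1]$ be Borel and isotone with $\xi(W)$ uniform, and let $S\subset\Omega$ be finite.
There are members of $\G_I^M$ whose rank functions converge to $\xi$ on $S$.
\end{Lemma}

\begin{proof}
We use the following result \citep[Corollary 2.8 and Theorem 3.4]{Mi13}.
On a locally compact, $\sigma$-compact space with a closed preorder, every continuous isotone function from a compact subset into $[0,1]$ extends to a continuous isotone function from the whole space into $[0,1]$.

Let $\nu$ be $\mu$ plus a unit mass at each point of $S$, and let $A=\{\xi\ge t\}$ for some $t$.
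By inner regularity, there are compact sets $K\subset A$ and $K'\subset\Omega\setminus A$ whose union omits arbitrarily little $\nu$-mass.
On $K\cup K'$ the indicator $1_A$ is continuous and isotone, so it extends.
Thus $1_A$ is an $L^1(\nu)$ limit of continuous isotone functions with values in $[0,1]$.
So is $\xi$, which is the uniform limit of $k^{-1}\sum_{j=1}^k1\{\xi\ge j/k\}$.
Choose such functions $f_k$ converging to $\xi$ $\nu$-almost everywhere, and put
\[
\phi_k=f_k+k^{-1}\log\{r/(1-r)\}.
\]
Each $\phi_k$ is continuous and isotone, and each $\phi_k(x,\cdot)$ is an increasing bijection onto $\R$.
By Lemma \ref{lem:id}, $F_{\phi_k(W)}\circ\phi_k$ is the rank function of a member of $\G_I^M$.
Since $\phi_k(W)\to\xi(W)$ almost surely, $F_{\phi_k(W)}$ converges uniformly to the uniform distribution function.
As $\phi_k\to\xi$ on $S$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
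System (\ref{system}) holds if and only if, for some $\delta>0$,
\[
\tilde r(w_i)\le e_i-\delta\quad(i\in I),\qquad\tilde r(w_j)\ge e_j+\delta\quad(j\in J).
\]
Suppose that it holds.
Isotonicity of $\tilde r$ gives (a).
On the event in (b), $\tilde r(W)$ lies in $[s,t]$.
It is at least $s+\delta$ if $s>0$, and at most $t-\delta$ if $t<1$.
Since $\tilde r(W)$ is uniform, (b) follows.

Conversely, assume (a) and (b).
The functions $\underline e$ and $\overline e$ are Borel and isotone, and $\underline e<\overline e$ by (a) and transitivity.
Put $\alpha=\underline e+\delta1\{\underline e>0\}$ and $\beta=\overline e-\delta1\{\overline e<1\}$.
The inequalities in (b) are strict and finite in number, and the weak inequality for $(s,t)=(0,1)$ is trivial.
So Lemma \ref{lem:schedule} applies for small $\delta>0$.
Its function $\xi$ satisfies $\xi(w_i)\le e_i-\delta$ for $i\in I$ and $\xi(w_j)\ge e_j+\delta$ for $j\in J$.
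Lemma \ref{lem:approx} now yields a member of $\G_I^M$ that satisfies (\ref{system}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Apply Theorem \ref{thm:joint} to a single inequality.
Some member of $\G_I^M$ has $\tilde g(x,e)>y$ if and only if $G_x^U(y)<e$.
Some member has $\tilde g(x,e)<y$ if and only if $G_x^L(y)>e$.

(ii) If $y$ lies strictly between the bounds, two members of $\G_I^M$ have rank functions with $r_0(x,y)<e<r_1(x,y)$.
For $\lambda\in[0,1]$, Lemma \ref{lem:id}(ii) applies to $\phi_\lambda=(1-\lambda)r_0+\lambda r_1$.
The resulting rank of $(x,y)$ is $P(\phi_\lambda(W)\le\phi_\lambda(x,y))$.
This is continuous in $\lambda$ because ties have probability zero, so it equals $e$ for some $\lambda$.

(iii) Let $y_1,y_2,\dots$ be dense in $\Y$.
For $k\ge2$, take $I=\{1,\dots,k\}$, $J=\emptyset$, $w_i=(x,y_i)$, and
\[
e_i=G_x^U(y_i)+\{1-G_x^U(y_i)\}/k.
\]
This lies in $(0,1)$ because $G_x^U(y_i)\le r(x,y_i)<1$.
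For $t\in\{e_i\}_{i\in I}$, the event $\overline e(W)\le t$ equals $\{W\preceq w_i\}$ for the largest $y_i$ with $e_i\le t$.
Its probability is $G_x^U(y_i)<t$.
Theorem \ref{thm:joint} gives $g_k\in\G_I^M$ with $g_k(x,e_i)>y_i$ for $i\le k$.
If $y_i<B^U(x,e)$, then $G_x^U(y_i)<e$, so $e_i<e$ and $g_k(x,e)>y_i$ for large $k$.
Together with (i), this proves convergence.
The lower bound is symmetric.
\end{proof}

\begin{Lemma}\label{lem:flow}
Under Assumptions 1--6, let $s\le t\le t'$.

(i) $y\le\Psi_{s,t}(y)\le\tilde g(t,\tilde r(s,y))$ for every $\tilde g\in\G_I^M$.

(ii) $\Psi_{t,t'}\circ\Psi_{s,t}=\Psi_{s,t'}$.

(iii) $t\mapsto\Psi_{s,t}(y)$ is nondecreasing and continuous.
\end{Lemma}

\begin{proof}
The term $n=0$ gives $H_{s,t}(y)\ge y$, and $(t,H_{s,t}(y))\preceq_1(s,y)$ by definition.
Iterating along a partition proves (i).

The domain of $\pi^n$ is an interval, so $N(s)\cap N(t')\subset N(t)$.
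Hence $H_{s,t'}\le H_{t,t'}\circ H_{s,t}$, and refining a partition raises the composition.
We may therefore restrict attention to partitions of $[s,t']$ that contain $t$.
Each composition over $[t,t']$ is continuous and increasing, so it commutes with the supremum over partitions of $[s,t]$.
This proves (ii).

Write $\psi(t)=\Psi_{s,t}(y)$ and $e_t=r(t,\psi(t))$.
By (i) and (ii), $0\le\psi(t')-\psi(t)\le g(t',e_t)-g(t,e_t)$.
By (i), $e_t$ stays in a compact subset of $(0,1)$ when $t$ stays in a compact set.
Uniform continuity of $g$ on compact sets proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
By Assumption \ref{as:R} and Lemma \ref{lem:flow}(i), each $\Psi_{c,t}$ is an increasing homeomorphism of $\Y$.
So are $R_c$ and $y\mapsto\gamma_{c,y}(x)$.
Hence $M(\gamma_{c,y})$ increases continuously and strictly from $0$ to $1$, and $y^*$ is well defined.
The function $\Psi_{c,t}(y)$ is monotone and separately continuous in $(t,y)$, and thus jointly continuous.
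So is $\zeta(t,y)=\Psi_{c,t}^{-1}(y)$ on $[c,c^+]\times\Y$.
Note that
\begin{equation}\label{glue}
\zeta(c,y)=y,\qquad R_c(\zeta(c^+,y))=T(c^+,y).
\end{equation}

\step1 We show that the bounds are valid.
Let $u=\tilde g(\cdot,e)$ with $\tilde g\in\G_I^M$.
By Lemma \ref{lem:flow}, $f(t)=\zeta(t,u(t))$ is continuous and nondecreasing on $[c,c^+]$.
By (\ref{glue}), it runs from $u(c)$ to $R_c^{-1}(u(c))$.
Since $u$ and $\gamma_{c,y^*}$ have the same mass, either $f\equiv y^*$ or $f$ takes values on both sides of $y^*$.
Therefore
\begin{equation}\label{dichotomy}
\text{either}\quad u=\gamma_{c,y^*}\ \text{ and }\ R_c(y^*)=y^*,\qquad\text{or}\quad R_c(y^*)<u(c)<y^*.
\end{equation}
Letting $e$ vary shows that $R_c(y)\le y$ for all $y$.

\step2 We construct members of $\G_I^M$.
Let $\theta$ be a continuous nondecreasing map from $[c,c^+]$ onto $[0,1]$, and put
\[
\phi(t,y)=\{1-\theta(t)\}\,\zeta(t,y)+\theta(t)\,R_c(\zeta(t,y)).
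\]
By (\ref{glue}), $\phi(c,y)=y$ and $\phi(c^+,y)=\phi(\tau(c^+,y))$.
So $\phi$ has a continuous invariant extension, and each $\phi(x,\cdot)$ is an increasing bijection onto $\Y$.

Let $[x,x']$ contain no point of the orbit of $c$.
Then $(x,y)=\tau^n(s,y_1)$ and $(x',y)=\tau^n(t,y_2)$ for a common $n$ and some $c<s\le t<c^+$.
Thus $y_2\le H_{s,t}(y_1)\le\Psi_{s,t}(y_1)$, which gives $\zeta(t,y_2)\le\zeta(s,y_1)$.
Since $\theta(t)\ge\theta(s)$ and $R_c$ lies below the identity, $\phi(x',y)\le\phi(x,y)$.
By continuity, $\phi$ is nonincreasing in $x$ throughout $\X$.
Lemma \ref{lem:id} yields a member of $\G_I^M$ that assigns the rank $P(\phi(W)\le y)$ to $(c,y)$.

\step3 We show that the bounds are sharp.
Along a sequence with $\theta\to0$ on $[c,c^+)$, this rank tends to $M(\gamma_{c,y})$, which is below $e$ if $y<y^*$.
Along a sequence with $\theta\to1$ on $(c,c^+]$, it tends to $M(\gamma_{c,R_c^{-1}(y)})$, which exceeds $e$ if $y>R_c(y^*)$.
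Both limits follow from dominated convergence, since graphs and vertical lines are $\mu$-null.
With (\ref{dichotomy}) and Theorem \ref{thm:sharp}, this proves the claims at $c$.
The claim for $x\notin\X_1$ follows from invariance.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ode}]
Let $v$ be the solution on its maximal interval to the right of $s$, and let $\psi(t)=\Psi_{s,t}(y)$.
Each composition in the definition of $\psi(t)$ is the endpoint of a path $u$ made of level curves of the functions $T_n$.
Along this path $u'=a_n(\cdot,u)\le a(\cdot,u)$.
Gronwall's inequality gives $u\le v$, and hence $\psi\le v$.

Conversely, $\psi(t+\delta)\ge H_{t,t+\delta}(\psi(t))$, and $N(t)\subset N(t+\delta)$ for small $\delta>0$.
So $\psi'(t)\ge a(t,\psi(t))$ wherever the derivative exists.
As $\psi$ is nondecreasing,
\[
\psi(t')-\psi(t)\ge\int_t^{t'}\psi'(x)\,dx\ge\int_t^{t'}a(x,\psi(x))\,dx\qquad(t\le t').
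\]
Gronwall's inequality now gives $\psi\ge v$.
Thus $v=\psi$, and Lemma \ref{lem:flow}(i) shows that $v$ extends to all $t\ge s$ in $\X$.
Uniqueness in both directions and continuous dependence on $y$ give Assumption \ref{as:R}.
\end{proof}

\begin{Lemma}\label{lem:max}
Under Assumptions 1--5 and \ref{as:S}, let $\tilde g\in\G_I^C$ and let $v$ solve (\ref{ode2}) on an interval.
Then $f(t)=\tilde r(t,v(t))$ is constant near any interior local maximizer.
Consequently,
\begin{equation}\label{quasi}
f(t)\le\max\{f(s),f(s')\}\qquad(s<t<s').
\end{equation}
\end{Lemma}

\begin{proof}
Let $t_0$ be such a maximizer, put $u=\tilde g(\cdot,f(t_0))$, and let $u'$ denote the right derivative.
All images of $u$ are parts of $u$ and hence concave.
So (\ref{chain2}) gives $u''\le b(\cdot,u,u')$ almost everywhere.
Since $u'$ is nonincreasing,
\[
u'(t)-u'(s)\le\int_s^tb(x,u(x),u'(x))\,dx\qquad(s\le t).
\]
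The difference $d=u-v$ is nonnegative near $t_0$ and vanishes at $t_0$.
As $u$ is concave and $v$ is $C^1$, both one-sided derivatives of $d$ vanish at $t_0$.
For $t>t_0$ close to $t_0$, the Lipschitz property of $b$ gives $d'(t)\le C\int_{t_0}^t(d+|d'|)$.
Put $D(t)=\int_{t_0}^t\max(d',0)$.
Then $d\le D$ and $\int_{t_0}^t|d'|=2D(t)-d(t)\le2D(t)$, so $D'\le3CD$ near $t_0$.
Hence $D=0$ and $d=0$ just to the right of $t_0$.
The left side is symmetric.

If (\ref{quasi}) failed, the maximizers of $f$ on $[s,s']$ would form a nonempty, closed, and open subset of $[s,s']$ that omits the endpoints.
This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
\step1 We show that loops exist.
Fix $c\in\X_1$ and $y\in\Y$.
Let $u=g(\cdot,r(c,y))$, and let $\ell\le u$ be its chord over $[c,c^+]$.
Let $v^p$ be the solution of (\ref{ode2}) with value $y$ and slope $p$ at $c$, on its maximal domain within $[c,c^+]$.

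Consider the set of $p$ for which $v^p<\ell$ somewhere, and the set for which $v^p>u$ somewhere.
Both are open.
The first contains all sufficiently negative $p$, and the second all sufficiently large $p$.
Once $v^p<\ell$, concavity keeps it so.
Once $v^p>u$, (\ref{quasi}) keeps it so.
The two sets are therefore disjoint, and some $p$ belongs to neither.

For this $p$, the solution $v=v^p$ stays between $\ell$ and $u$, and hence in a compact subset of $\Y$.
There $|v''|\le C(1+v'^2)$, so the derivative of $\log(1+v'^2)$ is at most $2C|v'|$ in absolute value.
A bounded concave function has finite total variation, so $v'$ is bounded (this is Nagumo's estimate).
Thus $v$ extends to $c^+$, where it equals $\ell(c^+)=u(c^+)=T_{-1}(c,y)$.
It defines a loop $L_{c,y}$, which is unique by Assumption \ref{as:U}.

By concavity, (\ref{quasi}), and invariance,
\begin{equation}\label{sandwich}
L_{c,y}\ge\ell\ \text{ on }[c,c^+],\qquad L_{c,y}\le\tilde g(\cdot,\tilde r(c,y))\ \text{ on }\X\ \text{ for every }\tilde g\in\G_I^C.
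\end{equation}
The loop is concave on each interval that avoids the orbit of $c$.
On that orbit it touches the concave curve $u$ from below, so its left slope is at least its right slope.
Hence it is concave on $\X$.
For $c\notin\X_1$, put $L_{c,y}=L_{\tau(c,y)}$; the second inequality in (\ref{sandwich}) still holds.

\step2 We show that $g_c\in\G_I^C$.
Let $(c_k,y_k)\to(c,y)$ with $c\in\X_1$.
By (\ref{sandwich}) and invariance, the loops $L_{c_k,y_k}$ lie between two fixed quantile curves of $g$.
Being concave, they are locally equi-Lipschitz.
By (\ref{ode2}), their derivatives are equi-Lipschitz on $[c_k,c_k^+]$.
Every locally uniform subsequential limit is thus a loop at $c$ with value $y$, and equals $L_{c,y}$.
So $L_{c,y}(x)$ is jointly continuous in $(c,y,x)$.
The identity $L_{c,y}=L_{\tau(c,y)}$ extends this to $c\in\X_0$.

Fix $c\in\X_1$ and $y$, and consider the set of $y'>y$ such that $L_{c,y'}>L_{c,y}$ on $[c,c^+]$.
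It is open, and by (\ref{sandwich}) it contains all $y'$ near $\overline y$.
It is also closed in $(y,\overline y)$.
Indeed, at a limit point the two loops are weakly ordered and differ at both endpoints.
A contact would be an interior tangency, which would make the two solutions identical.
The set is therefore all of $(y,\overline y)$.

With (\ref{sandwich}) and invariance, this shows that $y\mapsto L_{c,y}(x)$ is an increasing homeomorphism of $\Y$ for all $c$ and $x$.
So $M(L_{c,y})$ increases continuously and strictly from $0$ to $1$.
Hence $g_c(x,e)$ is well defined and jointly continuous in $(c,x,e)$, and $g_c\in\G_I^C$ by Lemma \ref{lem:id}(i).
Since $g_c$ depends only on the orbit of $c$, the set $\{g_c(x,e):c\in\X\}$ is a compact interval contained in the identified set.

\step3 We prove the upper bound.
From now on, let $u=\tilde g(\cdot,e)$ with $\tilde g\in\G_I^C$.
By (\ref{sandwich}), $L_{x,u(x)}\le u$.
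Thus $M(L_{x,u(x)})\le e$, that is, $u(x)\le g_x(x,e)$.

\step4 We prove the lower bound.
By invariance, we may assume that $x\in\X_0$.
For $c\in[\pi(x),x]$, let $\lambda_c$ be the loop at $c$ that passes through $(x,u(x))$.
By Step 2, $\lambda_c(t)$ is continuous in $(c,t)$.
The sets
\[
A=\{c:\lambda_c\ge u\text{ on }[c,x]\},\qquad A'=\{c:\lambda_c\ge u\text{ on }[\pi(x),c]\}
\]
are therefore closed, and $x\in A$ and $\pi(x)\in A'$.

Suppose that some $c$ lies in neither set.
The function $f(t)=\tilde r(t,\lambda_c(t))$ is constant on orbits and equals $e$ at $x$.
It is below $e$ at some $s\in[c,x)$ and some $s'\in(\pi(x),c]$.
If $c\in\X_1$, then $c\le s<x<\pi^{-1}(s')\le c^+$, which contradicts (\ref{quasi}) on $[c,c^+]$.
Otherwise $c\in\X_0$ and $\pi(c)\le\pi(s)<\pi(x)<s'\le c$, which contradicts (\ref{quasi}) on $[\pi(c),c]$.

So $A\cup A'=[\pi(x),x]$, and by connectedness some $c$ lies in both sets.
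For this $c$, we have $\lambda_c\ge u$ on $[\pi(x),x]$ and hence on $\X$.
Thus $M(\lambda_c)\ge e$, and $g_c(x,e)\le\lambda_c(x)=u(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
(i) Fix $c\in\X_1$.
By Theorem \ref{thm:explicit}, $g(c,e)$ is point identified if and only if $R_c(y^*)=y^*$.
In that case (\ref{dichotomy}) shows that every admissible $e$-quantile curve equals $\gamma_{c,y^*}$.
So $g(\cdot,e)$ is identified everywhere, and $u(t)=\Psi_{c,t}(u(c))$ on $[c,c^+]$.
Conversely, this identity gives $u=\gamma_{c,u(c)}$ and hence $u(c)=y^*$, which rules out the second alternative in (\ref{dichotomy}).
Every orbit meets $\X_1$, so identification at any one point implies identification at all points.

Under Assumption \ref{as:S}, Proposition \ref{prop:ode} shows that the identity holds if and only if $u$ is absolutely continuous on $[c,c^+]$ with $u'=a(\cdot,u)$ almost everywhere.
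By (\ref{chain1}) and invariance, this is the stated condition.

(ii) By (\ref{chain2}), the condition says that $u$ solves (\ref{ode2}) on all of $\X$.
Suppose that it does, and let $\tilde g\in\G_I^C$.
The function $t\mapsto\tilde r(t,u(t))$ is continuous and constant on orbits, so it attains its maximum.
By Lemma \ref{lem:max}, it is constant, and comparing masses shows that the constant is $e$.
Hence $\tilde g(\cdot,e)=u$.

Conversely, suppose that $g(x,e)$ is point identified at one $x$.
Then $g_c(x,e)=u(x)$ for all $c$, so $L_{x,u(x)}=g_x(\cdot,e)$ has mass $e$.
By (\ref{sandwich}), this loop lies below $u$ and below every $g_c(\cdot,e)$.
All these curves are continuous and have mass $e$, so they coincide.
Thus $u$ is a loop at every $c$, and it solves (\ref{ode2}) near every point of $\X$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Artstein(1983)]{A83}
Artstein, Z. (1983): ``Distributions of random sets and random selections,'' \emph{Israel Journal of Mathematics}, 46, 313--324.

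\bibitem[Beckenbach(1937)]{B37}
Beckenbach, E. F. (1937): ``Generalized convex functions,'' \emph{Bulletin of the American Mathematical Society}, 43, 363--371.

\bibitem[Chernozhukov et~al.(2024)]{CFHW24}
Chernozhukov, V., I. Fern\'andez-Val, S. Han, and K. W\"uthrich (2024): ``Estimating causal effects of discrete and continuous treatments with binary instruments,'' arXiv:2403.05850.

\bibitem[Costa and Gunsilius(2026)]{CG26}
Costa, B. N. and F. F. Gunsilius (2026): ``Partial identification with entropy regularized optimal transport,'' arXiv:2609.40156.

\bibitem[Daykin and Daykin(1985)]{DD85}
Daykin, D. E. and J. W. Daykin (1985): ``Order preserving maps and linear extensions of a finite poset,'' \emph{SIAM Journal on Algebraic and Discrete Methods}, 6, 738--748.

\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{DF15}
D'Haultf{\oe}uille, X. and P. F\'evrier (2015): ``Identification of nonseparable triangular models with discrete instruments,'' \emph{Econometrica}, 83, 1199--1210.

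\bibitem[D'Haultf{\oe}uille et~al.(2023)]{DHS23}
D'Haultf{\oe}uille, X., S. Hoderlein, and Y. Sasaki (2023): ``Nonparametric difference-in-differences in repeated cross-sections with continuous treatments,'' \emph{Journal of Econometrics}, 234, 664--690.

\bibitem[Gunsilius(2023)]{G23}
Gunsilius, F. (2023): ``A condition for the identification of multivariate models with binary instruments,'' \emph{Journal of Econometrics}, 235, 220--238. Version with corrigendum and addendum: arXiv:2607.01429.

\bibitem[Horn(1974)]{H74}
Horn, W. A. (1974): ``Some simple scheduling algorithms,'' \emph{Naval Research Logistics Quarterly}, 21, 177--185.

\bibitem[Imbens and Newey(2009)]{IN09}
Imbens, G. W. and W. K. Newey (2009): ``Identification and estimation of triangular simultaneous equations models without additivity,'' \emph{Econometrica}, 77, 1481--1512.

\bibitem[Ishihara(2021)]{I21}
Ishihara, T. (2021): ``Partial identification of nonseparable models using binary instruments,'' \emph{Econometric Theory}, 37, 817--848. arXiv:1707.04405.

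\bibitem[Manski(1997)]{M97}
Manski, C. F. (1997): ``Monotone treatment response,'' \emph{Econometrica}, 65, 1311--1334.

\bibitem[Minguzzi(2010)]{Mi10}
Minguzzi, E. (2010): ``Time functions as utilities,'' \emph{Communications in Mathematical Physics}, 298, 855--868.

\bibitem[Minguzzi(2013)]{Mi13}
Minguzzi, E. (2013): ``Normally preordered spaces and utilities,'' \emph{Order}, 30, 137--150. Numbering as in arXiv:1106.4457.

\bibitem[Nachbin(1965)]{N65}
Nachbin, L. (1965): \emph{Topology and Order}, Princeton: Van Nostrand.

\bibitem[Sorkin and Woolgar(1996)]{SW96}
Sorkin, R. D. and E. Woolgar (1996): ``A causal order for spacetimes with $C^0$ Lorentzian metrics: proof of compactness of the space of causal curves,'' \emph{Classical and Quantum Gravity}, 13, 1971--1993.

\bibitem[Torgovitsky(2015)]{T15}
Torgovitsky, A. (2015): ``Identification of nonseparable models using instruments with small support,'' \emph{Econometrica}, 83, 1185--1197.

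\bibitem[Varian(1982)]{V82}
Varian, H. R. (1982): ``The nonparametric approach to demand analysis,'' \emph{Econometrica}, 50, 945--973.

\end{thebibliography}

\end{document}
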